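\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem*{cloning}{Cloning Theorem}

\begin{document}
\title{A Direct Proof of the Nonadaptive Mastermind Cloning Bound
for String and Vector Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Asuncion and Goodrich showed that a database whose strings all lie close to a
public reference can be copied with a small number of nonadaptive Mastermind
queries. Their proof builds a sparse random group-testing matrix and
simulates each of its tests by solving a linear system. We show that neither
step is needed. Uniformly random queries achieve the same query count and
success probability, by a single union bound that relies on no outside
result. That proof decodes by exhaustive search, so we also give a short,
independent proof whose queries are explicit, never fail, and are decoded in
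polynomial time.
\end{abstract}

\section{Introduction}
A database can give away its contents without ever displaying a record. If
it reports how closely each record matches a string chosen by a client, then
enough reports determine every record. The danger is greatest when the
records are nearly known in advance, as with DNA sequences, which differ from
a published reference in only a few places.

Asuncion and Goodrich~\cite{AG} model this risk as follows. A data owner,
Alice, holds a database ${\cal X}=(X_1,\ldots,X_g)$ of strings of length $n$
over the \emph{colors} $0,1,\ldots,c-1$. Each $X_i$ differs from a public
reference string, $R$, in at most $d\le n$ positions. A querier, Bob, who
knows $R$ and $d$, may submit any string $Q$ of length $n$, and he is told
the \emph{score}
\[
b(Q,X_i)=|\{j\colon Q[j]=X_i[j]\}|
\]
for every $i$. His attack is \emph{nonadaptive} if he fixes all of his
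queries before seeing any score, and it \emph{clones} $\cal X$ if he recovers
every $X_i$. With logarithms to base $2$, their main result is the following.

\begin{cloning}[{\cite[Theorem~2]{AG}}]
Let $t$ be the least multiple of $d$ with
\[
t\ge 2d\log n+\min\{d\log g,\ d^2\log(en/d)\}.
\]
Then Bob can clone $\cal X$ with $2t(c-1)$ nonadaptive queries, with
probability at least $1-(c-1)/n$.
\end{cloning}

We assume throughout that $n\ge2$, $c\ge2$, and $d\ge1$. Otherwise, either
every $X_i$ equals $R$ or the stated probability is not positive.

\subsection{Our Contributions}
Our main contribution, in Section~\ref{sec:random}, is a proof of this
theorem from two observations: there are at most $(nc)^d$ candidate strings,
and a uniformly random query gives different scores to any two of them with
probability at least $1/c$. The proof needs only $t\ge2d\log n$, so the
minimum in the theorem, and with it all dependence on $g$, can be deleted.

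The theorem says nothing about running time, and the attack just described
searches through the candidates. The attack of~\cite{AG}, however, runs in
polynomial time. So that this feature is not lost,
Section~\ref{sec:explicit} gives a second proof, which also avoids the random
matrix and the linear system relating the colors. It yields a deterministic
polynomial-time attack with at most $2d(c-1)\lceil\log 2n\rceil$ queries.
Either section alone proves the Cloning Theorem.

\section{Background and Related Work}
The techniques we use are classical. We review them here, along with the
original proof, to make clear what is borrowed and what has been removed.

\subsection{Mastermind}
Random guessing was analyzed by Erd\H{o}s and R\'enyi~\cite{ER} for two
colors, by Chv\'atal~\cite{Ch} for $c\le n^{1-\epsilon}$, and by Doerr
{\it et al.}~\cite{DDST} for all $c\le n$. These authors allow an arbitrary
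secret string and seek the optimal order of growth, so they sum over the
patterns in which two strings can differ, with estimates that depend on the
size of the pattern. We follow their strategy, but one crude estimate serves
for all pairs. In this form, the union bound is the standard argument for
small resolving sets in graphs, due to Babai~\cite{Ba} (see also D\'{\i}az
{\it et al.}~\cite[Lemma~5.1]{DHM}). Fixing all but one random coordinate, as
we do to obtain the estimate, is familiar from Freivalds' test~\cite{Fr}.
Our observation is that these simple tools already give the Cloning Theorem,
with its exact constants.

\subsection{Group Testing}
The only earlier proof of the Cloning Theorem that we know is the original
one~\cite{AG}, which builds on Eppstein {\it et al.}~\cite{EGH} and has three
stages. First, it shows that a random 0-1 matrix with $t/d$ ones per column
identifies each of $g$ given sets from yes/no group tests, with one case for
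each term of the minimum. Second, it turns each row into $c-1$ shifted copies
of $R$, and extracts the test outcomes from their numerical scores by solving
$c$ equations in $c$ unknowns. Third, it adds up the failure probabilities of
the $c-1$ shifts. We use the same numerical scores, but we neither use nor
reprove the intermediate result on yes/no tests.

When a test returns a count, explicit designs with about $d\log n$ tests go
back to Lindstr\"om~\cite{Li}. Karimi {\it et al.}~\cite{KKHNS} describe how
to obtain such tests from the binary expansion of a BCH parity-check matrix,
and Eppstein and Goodrich~\cite{EG} recover a small set from its power sums.
Konyagin and Sudakov~\cite{KS} measure sparse integer vectors with
Vandermonde matrices modulo a prime, for which Ryutin~\cite{Ry} gives a
decoder. Section~\ref{sec:explicit} takes its design from this line of work,
its shifted queries from~\cite{AG}, and its decoder from Prony~\cite{Pr}, in
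the finite-field form known from Peterson~\cite{Pe} and Gorenstein and
Zierler~\cite{GZ}. One could simply substitute such a design for the first
stage above. We skip the second stage as well, because the scores for a
single shift already measure a sparse vector.

\section{Cloning a Sparse Database Directly}
We now give the two proofs, beginning with the simpler one.

\subsection{Uniformly Random Queries}
\label{sec:random}
Call a string a \emph{candidate} if it differs from $R$ in at most $d$
positions. Each candidate can be made from $R$ in $d$ steps, each of which
writes one of $c$ colors in one of $n$ positions (possibly changing nothing).
Hence, there are at most $(nc)^d$ candidates.

Say that a query $Q$ \emph{ties} two distinct strings $X$ and $Y$ if
$b(Q,X)=b(Q,Y)$. Pick a position $j$ with $X[j]\ne Y[j]$, and fix the
characters of $Q$ at all other positions. If these contribute $s$ to
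$b(Q,X)-b(Q,Y)$, then this difference is $s+1$ when $Q[j]=X[j]$ and $s-1$
when $Q[j]=Y[j]$. These are not both zero, so a uniformly random $Q$ ties $X$
and $Y$ with probability at most $1-1/c$. This is all we need.

\begin{theorem}
\label{thm:random}
For any integer $t\ge2d\log n$, the scores of $2t(c-1)$ independent,
uniformly random queries let Bob clone $\cal X$ with probability at least
$1-(c-1)/n$.
\end{theorem}

\begin{proof}
We may assume $c\le n$, since otherwise the stated probability is not
positive. The binomial expansion gives $(1+\frac1{c-1})^{c-1}\ge2$, that is,
$(1-1/c)^{c-1}\le1/2$. So a given pair of candidates is tied by every query
with probability at most $2^{-2t}\le n^{-4d}$. The probability that this
happens to some pair is at most
\[
\frac{(nc)^{2d}}{2}\cdot n^{-4d}
=\frac12\Bigl(\frac cn\Bigr)^{2d}
\le\frac{c}{2n}\le\frac{c-1}{n}.
\]
If it happens to no pair, then each $X_i$ is the only candidate having its
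list of scores, and Bob outputs that candidate.
\end{proof}

The $t$ of the Cloning Theorem is at least $2d\log n$, so that theorem is
proved. Moreover, a list of queries that leaves no pair tied works for every
database of candidates at once, however large.

\subsection{Explicit Queries with Polynomial-Time Decoding}
\label{sec:explicit}
For a set $T\subseteq\{1,\ldots,n\}$ and a shift $l\in\{1,\ldots,c-1\}$, let
$Q_{T,l}$ be the string obtained from $R$ by adding $l$, modulo $c$, at each
position in $T$. Fix $l$ and a string $X$ in $\cal X$, and define
\[
w(j)=\begin{cases}
0&\text{if $X[j]=R[j]$,}\\
2&\text{if $X[j]=(R[j]+l)\bmod c$,}\\
1&\text{otherwise.}
\end{cases}
\]
The set $D$ on which $w$ is nonzero has at most $d$ elements, and Bob knows
$X$ once he knows $w$ for every $l$. Shifting position $j$ of $R$ changes the
score by $w(j)-1$, so
\begin{equation}
\label{eq:sum}
b(Q_{T,l},X)-b(R,X)+|T|=\sum_{j\in T}w(j).
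\end{equation}

Let $p$ be the least prime greater than $n$, and let
$m=\lceil\log p\rceil\ge2$. For $0\le k<2d$ and $0\le h<m$, let $T(k,h)$ be
the set of positions $j$ for which the binary expansion of $j^k\bmod p$
contains $2^h$. Bob asks the $2dm(c-1)$ queries $Q_{T(k,h),l}$. These include
$R$, because $T(0,1)$ is empty.

Multiplying (\ref{eq:sum}) for $T(k,h)$ by $2^h$ and summing over $h$, Bob
obtains $\sum_j w(j)j^k$ modulo $p$, for each $k<2d$. We work from now on in
the field ${\mathbb F}_p$, where the positions $1,\ldots,n$ remain distinct,
as do the weights $0,1,2$. By linearity, Bob can evaluate
\[
L(f)=\sum_{j\in D}w(j)f(j)
\]
for every polynomial $f$ of degree less than $2d$.

He now finds a nonzero polynomial $f$ of degree at most $d$ with
$L(x^af)=0$ for $0\le a<d$. One exists, since these are $d$ homogeneous
linear equations in $d+1$ coefficients. For $j\in D$, the polynomial
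$u=\prod_{i\in D\setminus\{j\}}(x-i)$ has degree less than $d$, so
\[
0=L(uf)=w(j)u(j)f(j),
\]
which forces $f(j)=0$. Thus, the set $Z$ of positions at which $f$ vanishes
contains $D$, and $|Z|\le d$. Outside $Z$, the weight is $0$. For $j\in Z$,
Bob computes $w(j)=L(v)/v(j)$, where $v=\prod_{i\in Z\setminus\{j\}}(x-i)$.

For each string and shift, computing the $2d$ sums and finding $Z$ take
$O(nd)$ arithmetic operations, and the Gaussian elimination and the last step
take $O(d^3)$. We have therefore proved the following.

\begin{theorem}
\label{thm:explicit}
Let $p$ be the least prime greater than $n$. There is an explicit list of
$2d(c-1)\lceil\log p\rceil$ queries whose scores always let Bob clone
$\cal X$, using $O(gc(nd+d^3))$ arithmetic operations modulo $p$.
\end{theorem}

Bertrand's postulate states that there is a prime strictly between $n$ and
$2n$ for every integer $n\ge2$. So $p<2n\le n^2$, and the integer $t/d$ of
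the Cloning Theorem satisfies $t/d\ge2\log n\ge\log p$. Hence,
Theorem~\ref{thm:explicit} uses at most $2t(c-1)$ queries, and it gives the
Cloning Theorem with probability $1$.

\section{Case Studies}
Table~\ref{tbl:counts} evaluates Theorem~\ref{thm:explicit} on the parameters
of the data sets studied in~\cite{AG}. These are worst-case query counts; we
ran no experiments. For Netflix and Facebook-UNC, the baseline of~\cite{AG},
which tries each of the $(c-1)n$ single-character changes to $R$, is cheaper
than either bound.

\begin{table}[ht]
\centering
\begin{tabular}{l|r|r|c|r|r}
 & $n$ & $d$ & $c$ & Listed in~\cite{AG} & Theorem~\ref{thm:explicit}\\
\hline
Genomic          & 16,568     & 492   & 4 & 76,752  & 44,280\\
Netflix          & 17,770     & 1,988 & 6 & 536,760 & 298,200\\
Epinions         & 131,827    & 517   & 3 & 66,176  & 37,224\\
Slashdot         & 82,144     & 378   & 3 & 46,872  & 25,704\\
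Slashdot (All)   & 82,144     & 428   & 3 & 58,208  & 29,104\\
Facebook-UNC     & 18,163     & 3,795 & 2 & 227,700 & 113,850\\
Facebook-Uniform & 72,261,577 & 2,164 & 2 & 190,432 & 116,856
\end{tabular}
\caption{Query counts for cloning each database in full.}
\label{tbl:counts}
\end{table}

The proof in~\cite{AG} uses binary logarithms, but the counts listed there
are those given by natural logarithms. Theorem~\ref{thm:explicit} establishes
the Cloning Theorem under this stricter reading too, because
$\lceil\log p\rceil\le\lceil2\ln n\rceil$. Indeed, both sides equal $2$ for
$n=2$; the left side equals $3$ and the right side is at least $3$ for
$3\le n\le6$; and $\log p<1+\log n\le2\ln n$ for $n\ge7$.

\section{Conclusion}
The Cloning Theorem holds because there are few candidate strings and random
queries soon tell any two of them apart. For Alice, this means that the
queries which expose her database need have no structure, and need not even
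resemble the reference string. Structure serves only to speed up Bob's
decoding. We have not determined whether uniformly random queries can be
decoded in polynomial time within the same query budget.

\end{document}
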